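# Scan Order in Gibbs Sampling: Worst-Case Models and Exact Bounds for Every Pair of Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler needs a rule, called its scan order, for choosing the next variable to update. This rule can change the convergence time by a polynomial factor, and the known general bounds measure a rule against random scan. We determine exactly how much slower one scan can be than another, for any two scans generated with finite memory. Over slowly mixing models, the worst-case ratio of relaxation times is the value of an explicit semidefinite program. Models with two islands approach this ratio, also in total variation mixing time. For two permutations, we solve the program in terms of the spectral norm of their centered inversion matrix. To prove these results, we show that slowly mixing Gibbs samplers have the same worst cases as projection methods for inconsistent linear systems.

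## 1 Introduction

Gibbs sampling explores a distribution $\pi$ on $n$ variables by redrawing one variable at a time from its conditional law. The variable may be chosen uniformly (*random scan*) or by cycling through a fixed permutation (*systematic scan*). Other choices include sweeping back and forth, reshuffling after each sweep, weighting the variables, and walking on a graph. Algorithm 1 covers all of them.

> **Algorithm 1: Gibbs sampler with a finite-memory scan**
>
> **Input:** a target $\pi$, a stochastic matrix $S$ on a finite set $V$, and labels $\ell:V\to[n]$.
>
> Starting from a configuration $x$ and a scan state $v$, repeat:
> 1. Redraw $x_{\ell(v)}$ from $\pi$, conditionally on the other variables.
> 2. Independently replace $v$ by a draw from $S(v,\cdot)$.

Scans are often chosen for their memory access pattern, so one wants to know the statistical cost of exchanging one for another. Random and systematic scan were conjectured to differ by at most a logarithmic factor [5, 12]. Roberts and Rosenthal [16] and He, De Sa, Mitliagkas and Ré [9] refuted this for general models. He et al. also separated two permutations by a factor of order $n$, using two islands joined by a bridge. They asked for the true relative bounds, both between systematic and random scan and between two systematic scans.

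We solve this problem, in terms of relaxation time, for every pair of scans $S,S'$. The answer is a computable number $\kappa(S,S')$. Our contributions are the following.

- In Section 3, we attach an energy $c_S(L)$ to each scan and each family $L$ of $n$ affine subspaces. For every $L$, we construct models on $n$ variables whose mixing times are asymptotically proportional to $1/c_S(L)$.
- In Section 4, we prove that these models are the worst ones. The optimal factor between the relaxation times of $S$ and $S'$ is $\kappa(S,S')=\sup_L c_{S'}(L)/c_S(L)$. Neither scan needs to be reversible, lazy or aperiodic.
- In Section 5, we compute $\kappa$ for every pair of permutations. For example, moving one variable by $k$ places costs a factor $\Theta(k)$ in the worst case, and reversing a block of $k$ variables costs $\Theta(k^2)$.

## 2 Related Work

He et al. [9] recorded the next variable in an augmented state and used conductance to relate lazy systematic scan to random scan. Their bounds are quadratic in the mixing time. Chlebicka, Łatuszyński and Miasojedow [4] proved that random and systematic scans have a spectral gap simultaneously. Gaitonde and Mossel [7] showed that systematic scan loses at most $O(n^2)$ in spectral gap per update, that this order is sharp, and that a polynomial converse holds. Kwon [11] obtained the sharp converse factor 2 for the operator-norm gap of a sweep. Qin and Jones [15] found the exact relation for two variables. Alev and Rao [1] let the index walk on a regular graph and bounded the loss by its inverse spectral gap.

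These results all use random scan as the reference. Chaining them gives the same $O(n^2)$ bound for all pairs of permutations, however similar they are. Direct comparison is hard because Dirichlet form and Peskun orderings [14] rely on reversibility, or on a related symmetry [2]. We know of no earlier result that identifies the worst-case ratio for an arbitrary pair of permutations, or of scans.

Several of our tools are borrowed. The augmented chain and the two islands come from [9]. Chatterjee [3] measures non-reversible relaxation by a resolvent, and the cutoff argument in Lemma 1 is a discrete version of Wei's [18]. Our capacities are a form of those for non-reversible chains [8]. Limit cycles of projections for inconsistent systems are classical [17], as is additive secret sharing. Computing a worst case through a Gram matrix follows Drori and Teboulle [6]. Our treatment of antisymmetric forms is analogous to that of the Hall effect in composites [13].

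## 3 Models in Which Scan Order Matters Most

We first fix definitions and then construct the extremal models. All proofs are in the appendix.

Let $n\ge2$. A *model* is a distribution $\pi$ on a product of $n$ finite sets. We assume that its support $\Omega$ has at least two points and is connected by single-variable changes. An *$i$-line* is a maximal subset of $\Omega$ whose points agree outside coordinate $i$. The update $P_i$ is the orthogonal projection of $L^2(\pi)$ onto the functions that are constant on $i$-lines.

A *scan* is a triple $(V,S,\ell)$ as in Algorithm 1, with $S$ irreducible and $\ell$ onto. We denote it by $S$, its stationary law by $\nu$, and its time reversal by $S^*$. The chain on $\Omega\times V$ acts on functions $F:V\to L^2(\pi)$ by
$$(KF)(v)=P_{\ell(v)}(SF)(v).$$
Its *mixing time* $t_{\rm mix}(S)$ is the least $t$ with $d(t)\le1/4$, where
$$d(t)=\max_{x,v}\big\|K^t((x,v),\cdot)-\pi\otimes S^t(v,\cdot)\big\|_{\rm TV}.$$
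For random and systematic scan this is the usual mixing time, counted in single updates, with the first variable chosen in the worst way.

For functions from $V$ to a Hilbert space, write $\langle g,h\rangle=\sum_v\nu(v)\langle g(v),h(v)\rangle$ and $\bar g=\sum_v\nu(v)g(v)$. Complex inner products are linear in the first argument. Let $W$ be the space of $g:V\to L^2(\pi;\mathbb C)$ such that each $g(v)$ has mean zero and is constant on $\ell(v)$-lines. Let $K_W$ be the restriction of $K$ to $W$. The *relaxation time* is
$$t_{\rm rel}(S)=\max_{|z|=1}\|(z-K_W)^{-1}\|.$$
For random scan this is the inverse spectral gap. For every scan it is the $L^2$ convergence time, up to absolute constants.

**Lemma 1.** *Let $t_2=\min\{t:\|K_W^t\|\le1/e\}$. Then $t_{\rm rel}\ge1$, and*
$$\tfrac12t_{\rm rel}\le t_2\le12\,t_{\rm rel},\qquad \tfrac15t_{\rm rel}\le t_{\rm mix}\le24\,t_{\rm rel}\log\frac1{\pi_{\min}\nu_{\min}}.$$

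### 3.1 Arrangements

Define
$$\mathcal E_S(g,h)=\langle g-Sg,h\rangle,\qquad D_S(g)=\operatorname{Re}\mathcal E_S(g,g)=\tfrac12\sum_{v,w}\nu(v)S(v,w)\|g(v)-g(w)\|^2 .$$
The form $\mathcal E_S$ vanishes when either argument is constant in $v$.

An *arrangement* $L$ consists of affine subspaces $L_i=a_i+M_i$, $i\in[n]$, of a finite-dimensional Euclidean space $H$. A function $g:V\to H$ is *admissible* if $g(v)\in L_{\ell(v)}$ for all $v$. It is an *orbit* if, in addition,
$$(g-Sg)(v)\perp M_{\ell(v)}\quad\text{for all }v.$$
Equivalently, $g(v)$ is the projection of $(Sg)(v)$ onto $L_{\ell(v)}$. Orbits exist and are unique up to an additive constant (Claim 1). The *energy* $c_S(L)$ is $D_S(g)$ for an orbit $g$. It is positive exactly when the $L_i$ have no common point, in which case we call $L$ *inconsistent*.

For random scan, the energy is the least-squares residual $\min_y\frac1n\sum_i\operatorname{dist}(y,L_i)^2$. For systematic scan, it is half the mean squared step in a limit cycle of cyclic projections. When each $L_i$ is one of the points $0,1\in\mathbb R$, it is half the bridge efficiency of [9].

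### 3.2 Two Islands with a General Bridge

**Theorem 1.** *Fix an inconsistent arrangement $L$ and finitely many scans. There are models on $n$ variables, indexed by $k$, and numbers $T_k\to\infty$ such that each of these scans satisfies*
$$t_{\rm rel}(S)\sim\frac{t_{\rm mix}(S)}{\log2}\sim\frac{T_k}{c_S(L)}.$$

The construction has three parts and three parameters $\beta,N,\Lambda$.

**Bridge.** A *network* is a finite set with positive weights and $n$ partitions, whose classes we also call $i$-lines. Some lines are marked $0$ and some others are marked $1$. A network defines an arrangement in its weighted $\ell^2$ space. The $i$-th subspace consists of the functions that are constant on $i$-lines and equal the mark on marked $i$-lines. The *capacity* $\operatorname{cap}_S$ is the energy of this arrangement.

Write $L_i=a_i+M_i$ with $a_i\perp M_i$. Let $Z$ be a standard Gaussian vector in $H$, and let $Z_i$ be its projection onto $M_i$. Choose finitely valued functions $\gamma_0$ of $Z$ and $\gamma_i$ of $Z_i$. Put
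$$\gamma=(\gamma_0,\dots,\gamma_n),\qquad \xi=\mathbb E[Z\mid\gamma],\qquad m_i=\mathbb E[Z\mid\gamma_i].$$
Since $Z-Z_i$ is centered and independent of $Z_i$, we have $m_i=\mathbb E[Z_i\mid\gamma_i]\in M_i$. Given $\beta>0$, take these functions fine enough that $\mathbb E\|\xi-Z\|^2\le\beta^2$ and $\mathbb E\|m_i-Z_i\|^2\le\beta^2$. Let $\alpha_i$ be $\langle a_i,\xi\rangle$ rounded to $\beta\mathbb Z$, and fix $h_0>\max_{i,\gamma}|\alpha_i|$.

The states of the network are the pairs $(\gamma,y)$ with $\Pr(\gamma)>0$ and $y\in\{\beta,2\beta,\dots,N\beta\}$, where $N\beta>2h_0$. Such a state has weight $\Pr(\gamma)/N$. Two states share an $i$-line when they have the same $\gamma_i$ and the same *height* $y+\alpha_i$. Lines of height at most $h_0$ are marked $0$. Lines of height at least $N\beta-h_0$ are marked $1$.

**Variables.** Label the network states by distinct elements of some $\mathbb Z_q$, and do the same for the $i$-lines, for each $i$. Variable $x_j$ is a vector over $\mathbb Z_q$ with entries $x_{j,0}$ and $x_{j,i}$, $i\in[n]\setminus\{j\}$. Let $B$ be the set of $x$ for which some network state $s$ satisfies
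$$\sum_jx_{j,0}=s,\qquad \sum_{j\ne i}x_{j,i}=(\text{the $i$-line through }s)\quad\text{for all }i. \tag{1}$$
Thus all the variables together reveal $s$, while those other than $x_i$ reveal only its $i$-line. Spread the weight of $s$ evenly over its solutions. Each line of $B$ inherits the mark of the network line that it reveals.

**Islands.** For each $i$-line of $B$ with mark $k\in\{0,1\}$, introduce a private new symbol and add the following path of configurations. First replace coordinate $i$ of the line by the private symbol. Then replace the other coordinates by it, one at a time. Finally replace all coordinates, one at a time, by a shared new symbol $\bullet_k$.

The island $I_k$ is the union of these paths. Give each island total weight $\Lambda$, spread uniformly. Discard the connected components that meet neither island, and normalize to obtain $\pi$.

## 4 Exact Relative Bounds via Duality

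For two scans on $n$ variables, define
$$\kappa(S,S')=\sup_{L\text{ inconsistent}}\frac{c_{S'}(L)}{c_S(L)}.$$

This is the value of a semidefinite program in the Gram matrix of $|V|+|V'|$ labelled points $g(v),g'(v')$. We maximize $D_{S'}(g')$ subject to $D_S(g)=1$. For each label $i$, we also require the vectors $(g-Sg)(v)$ and $(g'-S'g')(v')$ with label $i$ to be orthogonal to all differences of points with label $i$. Orbits satisfy these orthogonality constraints. Conversely, a feasible pair is a pair of orbits when $L_i$ is the affine hull of the points labelled $i$.

Our main result says that this program gives the exact cost of changing scans.

**Theorem 2.** *Let $S,S'$ be any two scans. Then $\kappa=\kappa(S,S')$ is finite, and the following hold.*

1. *For every $r>\kappa$ there is $C=C(S,S',r)$ such that every model satisfies*
$$t_{\rm rel}(S)\le r\,t_{\rm rel}(S')+C.$$
2. *There is a sequence of models along which $t_{\rm rel}(S')\to\infty$ and*
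$$\frac{t_{\rm rel}(S)}{t_{\rm rel}(S')}\to\kappa,\qquad \frac{t_{\rm mix}(S)}{t_{\rm mix}(S')}\to\kappa .$$

For the most common scans, the additive term can be removed. Call a scan *simple* if $V=[n]$, $\ell$ is the identity, and $S$ is doubly stochastic. Call it *lazy* if also $S(i,i)\ge1/2$ for all $i$. For a real function $f$, let $\sigma_S^2(f)$ be the asymptotic variance of the average of $f$ along the stationary chain.

**Theorem 3.** *Let $S,S'$ be simple, and let $\kappa=\kappa(S,S')$. For every model and every $f$,*
$$\sigma^2_S(f)-\operatorname{Var}_\pi f\le\kappa\,\big(\sigma^2_{S'}(f)-\operatorname{Var}_\pi f\big).$$
*If $S$ is systematic, random or lazy, then also*
$$t_{\rm rel}(S)\le3\kappa\,t_{\rm rel}(S'),\qquad t_{\rm mix}(S)\le360\,\kappa\,t_{\rm mix}(S')\log\frac n{\pi_{\min}}.$$

The last bound needs a factor beyond $\kappa$. A permutation and its reverse have $\kappa=1$, but the sequence of dependencies model of [9] separates their mixing times by order $n$.

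We now outline the proof. The difficulty is that a slow mode of a non-reversible chain may oscillate while it decays. We handle this with a dual form of $\kappa$.

Fix the directions $M=(M_i)$. For $a\in H^n$, let $g_a$ be an orbit of the arrangement $a+M$, and put $a^\ell(v)=a_{\ell(v)}$. Define the bilinear form
$$\mathcal A_S(a,b)=\mathcal E_S(g_a,b^\ell).$$
Call $r>0$ *certified* if there are $\theta\in[0,r]$ and $\hat S\in\{S,S^*\}$ such that, for all $H,M,a,b$,
$$\big|\mathcal A_{S'}(a,b)-\theta\mathcal A_{\hat S}(a,b)\big|\le\Big(\sqrt r-\frac\theta{\sqrt r}\Big)\sqrt{\mathcal A_S(a,a)\,\mathcal A_{S'}(b,b)}. \tag{2}$$

**Lemma 2.** *Every $r>\kappa$ is certified, and no $r<\kappa$ is. For simple scans, it suffices to check (2) with $H=\mathbb R$ and $M=0$, where $\mathcal A=\mathcal E$.*

Given a slow mode of $S$ with frequency $\omega$, we apply the resolvent of $S'$ at frequency $\theta\omega$. The two oscillatory terms then cancel in (2), which leaves a comparison of decay rates.

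## 5 Comparing Particular Scans

For a permutation $\sigma$, form the matrix whose $(i,j)$ entry is $1$ if $i$ precedes $j$, $-1$ if $j$ precedes $i$, and $0$ if $i=j$. Let $\Gamma_\sigma$ be this matrix multiplied on both sides by $I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. With $\|\cdot\|$ the spectral norm, put
$$\delta(\theta)=\|\Gamma_\sigma-\theta\Gamma_\tau\|,\qquad \Delta(\sigma,\tau)=\min\{\delta(1),\delta(-1)\}.$$
Before centering, $\Gamma_\sigma-\Gamma_\tau$ is supported on the pairs that $\sigma$ and $\tau$ order differently.

**Theorem 4.** *For any two systematic scans,*
$$\sqrt{\kappa(S_\sigma,S_\tau)}=\min_{\theta\in\mathbb R}\frac{\sqrt{(1-\theta)^2+\delta(\theta)^2}+\sqrt{(1+\theta)^2+\delta(\theta)^2}}2 .$$
*In particular,*
$$1+\tfrac14\Delta(\sigma,\tau)^2\le\kappa(S_\sigma,S_\tau)\le\min\Big\{2+\Delta(\sigma,\tau)^2,\ \frac1{\sin^2(\pi/n)}\Big\}.$$

Since $\Delta$ is symmetric, a permutation that beats another by a large factor in relaxation time on one model loses by a comparable factor on some other model.

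Table 1 lists further values. There, $\lambda(S)$ is the least nonzero eigenvalue of $I-(S+S^{\mathsf T})/2$. The *stride* $s$ is the root mean square distance in $\mathbb Z_n$ between consecutively updated variables, at stationarity.

**Table 1: Worst-Case Slowdown of $S$ Relative to $S'$**

| $S$ | $S'$ | $\kappa(S,S')$ |
|---|---|---|
| Permutation | Its reverse | $1$ |
| Permutation | $k$ pairs inverted | at most $2+4k$ |
| Permutation | One variable moved $k\le n/2$ places | $\Theta(k)$ |
| Permutation | A block of $k\le n/2$ variables reversed | $\Theta(k^2)$ |
| Any simple scan | Random scan | $1/\lambda(S)$ |
| Random scan | Any simple scan | at most $2$ |
| Any scan of stride $s$ | Random scan | at least $n^2/(2\pi^2s^2)$ |

The fifth and sixth rows recover the factors in [1, 7, 11], since systematic scan has $\lambda=1-\cos(2\pi/n)$. The last row shows that a scan with bounded stride cannot avoid a worst-case slowdown of order $n^2$, however much finite memory or randomness it uses.

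## 6 Conclusion

The worst-case effect of scan order on relaxation time is governed by a finite problem about affine subspaces, and models with two islands are extremal for every pair of scans.

The results have three limits. The constant $C$ in Theorem 2 comes from compactness and is not explicit. The upper and lower bounds in total variation differ by the logarithm in Lemma 1. Finally, the extremal models use large alphabets and hard constraints, so restricted classes of models may have smaller ratios.

## A Proofs for Section 3

We begin with four facts that are used throughout.

**Centering.** Let $(EF)(v)=\pi(F(v))$ and $T=K(I-E)$. Since $E$ commutes with $K$, we have $2d(t)=\|T^t\|_{\infty\to\infty}$ for $t\ge1$, and $d$ is nonincreasing. The operator $T$ maps into $W$ and agrees with $K$ there. Every update keeps $x$ with positive probability, so the chain on $\Omega\times V$ is irreducible and has the same period $p$ as $S$. Hence $d(t)\to0$, and $K_W$ has spectral radius less than one.

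**Reversal.** For $g,h\in W$ we have $\langle(I-K)g,h\rangle=\mathcal E_S(g,h)$. Reversing the scan therefore replaces $K_W$ by its adjoint, so $t_{\rm rel}(S^*)=t_{\rm rel}(S)$.

**Rotation.** The unimodular eigenvalues of $S$ are the $p$-th roots of unity. For each such $\zeta$ there is a unimodular function $\varphi$ on $V$ with $\varphi(w)=\zeta\varphi(v)$ whenever $S(v,w)>0$. Then $K(\varphi F)=\zeta\varphi KF$, and likewise for $T$. In particular, replacing $(z,g)$ by $(\bar\zeta z,\varphi^{-1}g)$ preserves $\|g\|$ and $\|(z-K)g\|$.

**Poincaré inequality.** By irreducibility there is $C_S$, independent of the Hilbert space, such that
$$\|g-\bar g\|^2\le C_SD_S(g),\qquad |\mathcal E_S(g,h)|\le2C_S\sqrt{D_S(g)D_S(h)}. \tag{3}$$

**Proof of Lemma 1.** The average of $z(z-K_W)^{-1}$ over the unit circle is $I$, so $t_{\rm rel}\ge1$. The Neumann series gives $t_{\rm rel}\le\sum_t\|K_W^t\|\le2t_2$.

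For the reverse bound, take $f\in W$. Put $\chi_t=\max(0,m-|t-m|)$ and $u_t=\chi_tK^tf$ for $t\ge0$. Then $u_{t+1}-Ku_t=(\chi_{t+1}-\chi_t)K^{t+1}f$. Parseval's identity for $\sum_tu_tz^{-t}$ gives
$$\tfrac23m^3\|K^{2m}f\|^2\le\sum_t\|u_t\|^2\le t_{\rm rel}^2\sum_t\|u_{t+1}-Ku_t\|^2\le2m\,t_{\rm rel}^2\|f\|^2.$$
With $m=\lceil5t_{\rm rel}\rceil$ we get $\|K_W^{2m}\|\le\sqrt3/5<1/e$. Thus $t_2\le12t_{\rm rel}$.

Next, $T^{kt_{\rm mix}}$ has norm at most $2^{-k}$ on $L^\infty$ and at most $2$ on $L^1(\pi\otimes\nu)$. By Riesz–Thorin, its $L^2$ norm is at most $2^{(1-k)/2}$. Hence
$$t_{\rm rel}\le t_{\rm mix}\Big(1+\sum_{k\ge1}2^{(1-k)/2}\Big)\le5t_{\rm mix}.$$

Finally, let $\mu=\pi_{\min}\nu_{\min}\le1/4$. Then $2d(t)\le\mu^{-1/2}\|K_W^{t-1}\|$, so $t_{\rm mix}\le1+t_2\lceil\log(1/\mu)\rceil\le24t_{\rm rel}\log(1/\mu)$. ∎

**Claim 1.** *Orbits exist and are unique up to a constant. The form $\mathcal A_S$ is bilinear, and $\mathcal A_S(a,a)=c_S(a+M)$. If $g_b^*$ is an $S^*$-orbit of $b+M$, then*
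$$\mathcal A_S(a,b)=\mathcal E_S(a^\ell,g_b^*)=\mathcal A_{S^*}(b,a).$$

*Proof.* Let $U=\{u:u(v)\in M_{\ell(v)}\text{ for all }v\}$. For $u\in U$, the function $a^\ell+u$ is an orbit exactly when $\mathcal E_S(u,h)=-\mathcal E_S(a^\ell,h)$ for all $h\in U$. By (3), $\mathcal E_S$ is positive definite on $U$ modulo its constant elements. So there is a unique solution modulo constants, and it is linear in $a$.

Since $\mathcal E_S(g_a,\cdot)$ vanishes on $U$, we may replace $b^\ell$ in $\mathcal E_S(g_a,b^\ell)$ by any function admissible for $b+M$. This gives $\mathcal A_S(a,a)=D_S(g_a)$ and $\mathcal A_S(a,b)=\mathcal E_S(g_a,g_b^*)$. Also $\mathcal E_S(\cdot,g_b^*)=\mathcal E_{S^*}(g_b^*,\cdot)$ vanishes on $U$, which gives the remaining identities. ∎

**Claim 2.** *Let $g$ be admissible for $L$. Suppose that $J(v)\perp M_{\ell(v)}$ for all $v$ and that $\bar J=0$. Then*
$$\big|\sqrt{c_S(L)}-\sqrt{D_S(g)}\big|\le\sqrt{C_S}\,\|g-Sg-J\|.$$

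*Proof.* Let $u$ be $g$ minus an orbit, so that $u\in U$. Then
$$D_S(u)=\mathcal E_S(g,u)=\langle g-Sg-J,\,u-\bar u\rangle\le\|g-Sg-J\|\sqrt{C_SD_S(u)}.$$
The claim follows because $\sqrt{D_S}$ is a seminorm. ∎

**Claim 3.** *Fix $S$ and a sequence of models with $\varepsilon=1/t_{\rm rel}(S)\to0$. There are unit vectors $g\in W$ and real numbers $\omega=O(\varepsilon)$ such that $e=(1+\mathrm i\omega-K)g$ satisfies $D_S(g)\le\|e\|\le(1+o(1))\varepsilon$.*

*Proof.* Choose $|z|=1$ and a unit vector $g\in W$ with $\|(z-K)g\|=\varepsilon$. Since $Kg$ is an orthogonal projection of $Sg$,
$$\|Sg-Kg\|^2\le1-(1-\varepsilon)^2.$$
Thus $\|(z-S)g\|\to0$, and $z$ approaches the set of unimodular eigenvalues of $S$. After a rotation, $z\to1$.

We have $|z-1+\mathcal E_S(g,g)|\le\varepsilon$. Taking real parts gives $D_S(g)\le\varepsilon+|z-1|^2/2$, and (3) gives $|z-1|\le\varepsilon+2C_SD_S(g)$. Together these imply $|z-1|=O(\varepsilon)$. With $\omega=\operatorname{Im}z$, we get $z=1+\mathrm i\omega+O(\varepsilon^2)$. Finally, $D_S(g)=\operatorname{Re}\langle e,g\rangle$. ∎

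**Proof of Theorem 1.**

*Capacity of the bridge.* Let $g$ be an $S$-orbit of $L$. On the network, define
$$F^\circ(v)=y+\langle g(v),\xi\rangle,\qquad J(v)=(F^\circ-SF^\circ)(v)=\langle(g-Sg)(v),\xi\rangle.$$
Then $\bar J=0$ and $D_S(F^\circ)=c_S(L)+O(\beta)$.

Let $i=\ell(v)$. An unmarked $i$-line contains exactly one state for each $\gamma$ with the given $\gamma_i$. The weighted mean of $J(v)$ on it is therefore $\langle(g-Sg)(v),m_i\rangle$, which is zero because $m_i\in M_i$. So $J$ satisfies the hypotheses of Claim 2 for the network.

Define $F(v)=y+\alpha_i+\langle g(v),m_i\rangle$ on unmarked $i$-lines, and let $F(v)$ be $N\beta$ times the mark on marked ones. Then $F$ is admissible for the network's arrangement scaled by $N\beta$. On unmarked lines,
$$F(v)-F^\circ(v)=\alpha_i-\langle a_i,\xi\rangle+\langle g(v)-a_i,\,m_i-\xi\rangle .$$
This has $L^2$ norm $O(\beta)$, since $g(v)-a_i\in M_i$ is orthogonal to $Z_i-Z$. For fixed $\beta$, the marked lines have total weight $O(1/N)$, and $F-F^\circ$ is bounded on them uniformly in $N$. Claim 2 now gives
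$$(N\beta)^2\operatorname{cap}_S\to c_S(L)\qquad\text{as $N\to\infty$ and then $\beta\to0$.} \tag{4}$$
Fix $\beta$ and $N$ so that the capacity is positive.

*Geometry of the model.* Each network state has the same number of solutions to (1). Take $x\in B$ and fix the variables other than $x_i$. They determine the $i$-line in (1). Each of the other $n$ equations contains its own entry of $x_i$, so each state on that line is produced by exactly one value of $x_i$. Thus each line of $B$ maps bijectively to a network line, with proportional weights. Orbits pull back to orbits of the same energy, and $B$ has capacity $\operatorname{cap}_S$.

Each island is connected through $(\bullet_k,\dots,\bullet_k)$. An island point adjacent to $B$ contains exactly one new symbol. It is therefore the first point of a path and lies on that path's marked line. The two islands use disjoint new symbols. Adjacent points of different islands would thus be first points on the same marked line, which is impossible. Hence no line meets both islands, and the lines of $B$ that extend into $I_k$ are exactly those marked $k$.

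The discarded components carry no marks and contribute no energy. Both islands are nonempty and lie in one component. Otherwise a function constant on components would match all marks, and the capacity would be zero. So $\pi$ is a model.

*Mixing time.* Put $\eta=1/\Lambda$. The matrices $K$ and $E$ extend analytically to $\eta=0$. At $\eta=0$, each $I_k\times V$ is a closed irreducible class of period $p$, the set $B\times V$ is transient, and $\pi$ gives each island mass $1/2$. In particular, $d(t)\to1/2$ there.

At $\eta=0$, each $p$-th root of unity is a double eigenvalue of $K$. Since $K$ acts as $S$ on the range of $E$, it is a simple eigenvalue of $T$. All other eigenvalues lie strictly inside the unit circle.

A simple eigenvalue of an analytic matrix family is analytic, as is its spectral projection [10, Chapter II]. For small $\eta>0$, the operator $T$ therefore has a real eigenvalue $\lambda=1-O(\eta)<1$. By rotation, the other eigenvalues near the unit circle are $\zeta\lambda$. For some $\rho<1$, uniformly in small $\eta$,
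$$T^t=\lambda^t\sum_{\zeta^p=1}\zeta^t\Pi_\zeta(\eta)+O(\rho^t),$$
where the projections $\Pi_\zeta$ are continuous in $\eta$. The sum is periodic in $t$. At $\eta=0$ it has $L^\infty$ operator norm $1$, because $d(t)\to1/2$. Thus $d(t)=(\frac12+o(1))\lambda^t+O(\rho^t)$ as $\eta\to0$, and
$$t_{\rm mix}\sim\frac{\log2}{1-\lambda}.$$

*The eigenvalue.* Consider any unit vectors $g\in W$ with $D_S(g)=O(\eta)$. The value $g(v)(x)$ varies with $v$ by $O(\sqrt\eta)$ for $x$ in an island, and by $O(1)$ for $x\in B$. Each $g(v)$ is constant on $\ell(v)$-lines. By connectivity, $g$ is within $O(\sqrt\eta)$ of a constant on each island and is bounded on $B$. The conditions of mean zero and unit norm then force
$$g=-u+o(1)\text{ on }I_0,\qquad g=u+o(1)\text{ on }I_1,\qquad\text{for some }|u|=1. \tag{5}$$

Apply this to a real unit eigenvector $g$ for $\lambda$, which has $D_S(g)=1-\lambda$. Choose its sign so that $u=1$, and let $g_0$ be any subsequential pointwise limit. Then $g_0$ is fixed by the limiting kernel, so $(g_0+1)/2$ restricts to an orbit of the network $B$. Since $g_0(v)$ is constant on $\ell(v)$-lines,
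$$(1-\lambda)\langle g,g_0\rangle=\mathcal E_S(g,g_0).$$
The islands contribute nothing to the right side, because $g_0$ does not depend on $v$ there. On $B$, the probability of a point is its weight divided by $2\Lambda+O(1)$. As $\langle g,g_0\rangle\to1$, we obtain
$$1-\lambda\sim\frac{4\operatorname{cap}_S}{2\Lambda}.$$

*Relaxation time.* The eigenvalue gives $t_{\rm rel}\ge1/(1-\lambda)$. Now take $g,\omega,e$ from Claim 3, and let $g^*$ be a unit eigenvector of $K_W^*$ for $\lambda$. Both $g$ and $g^*$ satisfy (5), so $|\langle g,g^*\rangle|\to1$. The identity
$$\langle e,g^*\rangle=(1+\mathrm i\omega-\lambda)\langle g,g^*\rangle$$
gives $1-\lambda\le(1+o(1))/t_{\rm rel}$.

We have shown that $t_{\rm rel}\sim t_{\rm mix}/\log2\sim\Lambda/(2\operatorname{cap}_S)$ as $\Lambda\to\infty$. By (4), a diagonal choice of $\beta,N,\Lambda$ proves the theorem, with $T_k=\Lambda(N\beta)^2/2$. ∎

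## B Proofs for Section 4

Primed objects belong to $S'$. For each $i$, fix states $v_i\in V$ and $v_i'\in V'$ with label $i$.

To see that $\kappa$ is finite, take orbits $g,g'$ of the same arrangement and put $a_i=g(v_i)$. By (3), $D_{S'}(a^{\ell'})=O(c_S)$. Hence $c_{S'}=\mathcal E_{S'}(g',a^{\ell'})=O(\sqrt{c_{S'}c_S})$, with constants that depend only on the scans.

We will repeatedly use that $x\mapsto\sqrt x-\theta/\sqrt x$ is strictly increasing when $\theta\ge0$.

**Proof of Lemma 2.** Setting $a=b$ in (2) gives $c_{S'}/c_S\le r$. So no $r<\kappa$ is certified.

Let $r>\kappa$, and write $A=r\mathcal A_S$ and $B=\mathcal A_{S'}$. Define
$$\mathcal Z=\{(B(a,b),A(a,b)):A(a,a)=B(b,b)=1\}\subset\mathbb R^2,$$
where $H,M,a,b$ all vary. Taking orthogonal direct sums shows that $\mathcal Z$ is convex, and replacing $b$ by $-b$ shows that $\mathcal Z=-\mathcal Z$. Taking $b$ proportional to $a$ gives a point $(\rho,1/\rho)\in\mathcal Z$ with $0<\rho<1$.

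*The point $(1,1)$ is not in $\mathcal Z$.* Suppose that it is, and put $d=b-a$. Then $A(a,d)=0$ and $B(d,b)=0$. Adjoin a unit vector $e_0$ orthogonal to $H$, and define
$$L_i^N=a_i+M_i+\mathbb R(d_i+Ne_0).$$
Let $g=g_a$ and $\psi(v)=\langle(g-Sg)(v),d_{\ell(v)}\rangle$. Since $\bar\psi=\mathcal A_S(a,d)=0$, there is a real function $\chi$ on $V$ with $\chi-S\chi=-\psi$. Put
$$g^N=g+N^{-2}\chi\,(d^\ell+Ne_0),\qquad J=g-Sg-N^{-1}\psi\,e_0.$$
The function $g^N$ is admissible for $L^N$. The function $J$ has mean zero, and $J(v)$ is orthogonal to both $M_{\ell(v)}$ and $d_{\ell(v)}+Ne_0$. Moreover, $g^N\to g$ and $g^N-Sg^N-J=O(N^{-2})$. By Claim 2,
$$c_S(L^N)\to\mathcal A_S(a,a)=1/r.$$

Translating $L^N$ by $-Ne_0$ replaces its offsets $a_i$ by $b_i$. Since $\mathcal A_{S'^*}(b,d)=B(d,b)=0$, the same argument applies to $S'^*$ and $b$. It gives $c_{S'}(L^N)=c_{S'^*}(L^N)\to1$. Hence $\kappa\ge r$, a contradiction.

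*Separation.* By convexity and symmetry, there is $(p_1,p_2)\ne0$ with $|p_1z_1+p_2z_2|\le p_1+p_2$ on $\mathcal Z$. If $p_1\le0$, then $p_2\ge0$, and the point $(\rho,1/\rho)$ violates this bound. So we may take $(p_1,p_2)=(1,-t)$. The same point then gives $-\rho\le t<1$. By homogeneity,
$$|(B-tA)(a,b)|\le(1-t)\sqrt{A(a,a)B(b,b)}. \tag{6}$$
If the right side is zero, then $a+M$ or $b+M$ has a common point, and the left side is zero too. When $t\ge0$, this is (2) with $\theta=rt$ and $\hat S=S$.

*Changing the sign of $t$.* Since $a$ and $b$ can be rescaled separately, (6) is equivalent to the nonnegativity of
$$Q_{t,A}(a,b)=(1-t)\big[A(a,a)+B(b,b)\big]-2(B-tA)(a,b).$$
Make the invertible substitution $a=u-tw$, $b=u+w$, and let $Y$ be the antisymmetric part of $B-tA$. Expanding gives
$$Q_{t,A}=(1+t)\big[A(u,u)-t^2A(w,w)+B(w,w)-B(u,u)-2Y(u,w)\big].$$
The bracket is unchanged when $(t,A)$ is replaced by $(-t,A^{\mathsf T})$. As $|t|<1$, inequality (6) also holds for this pair. By Claim 1, $A^{\mathsf T}=r\mathcal A_{S^*}$. So when $t<0$, we obtain (2) with $\theta=-rt$ and $\hat S=S^*$.

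*Simple scans.* Let $g$ be an $\hat S$-orbit of $a+M$, and let $g'$ be an $S'^*$-orbit of $b+M$. Both are functions on $[n]$, so the proof of Claim 1 gives
$$\mathcal A_{\hat S}(a,b)=\mathcal E_{\hat S}(g,g'),\qquad \mathcal A_{S'}(a,b)=\mathcal E_{S'}(g,g').$$
Thus (2) for $(M,a,b)$ is (2) for $(0,g,g')$. This follows from the scalar case by summing over coordinates and applying Cauchy–Schwarz. ∎

**Proof of Theorem 2.** Part 2 follows from Theorem 1, applied to arrangements whose energy ratios tend to $\kappa$.

For part 1, suppose that the bound fails for some $r_1>\kappa$ and every $C$. Then there is a sequence of models with
$$\varepsilon=1/t_{\rm rel}(S)\to0,\qquad \varepsilon\,t_{\rm rel}(S')\le1/r_1.$$
Fix $r\in(\kappa,r_1)$ and a certificate (2) for it. Reversal preserves $t_{\rm rel}$ and $c_S$, so we may assume $\hat S=S$.

Claim 3 gives $g,\omega,e$ with
$$\mathcal E_S(g,h)+\mathrm i\omega\langle g,h\rangle=\langle e,h\rangle\qquad(h\in W). \tag{7}$$
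By the maximum principle, $\|(z-K'_{W'})^{-1}\|\le t_{\rm rel}(S')$ for all $|z|\ge1$. Apply the adjoint of this resolvent, at $z=1+\mathrm i\theta\omega$, to the projection of the constant function $\varepsilon\bar g$ onto $W'$. This gives $g'\in W'$ with $\|g'\|\le1/r_1$ and
$$\mathcal E_{S'}(h,g')+\mathrm i\theta\omega\langle h,g'\rangle=\varepsilon\langle h,\bar g\rangle\qquad(h\in W'). \tag{8}$$
Taking $h=g'$ shows that $D_{S'}(g')\le\varepsilon/r_1$. Also $D_S(g)\le(1+o(1))\varepsilon$.

*The limiting arrangement.* By (3), the functions
$$G=(g-\bar g)/\sqrt\varepsilon,\qquad G'=(g'-\bar g')/\sqrt\varepsilon$$
are bounded. Regard $L^2(\pi)$ as a real Hilbert space under $\operatorname{Re}\langle\cdot,\cdot\rangle$. The values of $G$ and $G'$ span at most $|V|+|V'|$ dimensions. After applying isometries and passing to a subsequence, they converge in a fixed Euclidean space. Call the limits $G_\infty$ and $G'_\infty$.

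Let $M_i$ be the span of the differences $G_\infty(v)-G_\infty(v_i)$ and $G'_\infty(v')-G'_\infty(v'_i)$, over states with label $i$. Before the limit, each such difference $y$ is bounded in norm, has mean zero, and is constant on $i$-lines. For $v$ with label $i$, we may therefore take $h=y\mathbf 1_{\{v\}}$ in (7). This gives
$$\langle(G-SG)(v),y\rangle=O(\sqrt\varepsilon).$$
Equation (8) gives the same estimate for $G'-S'^*G'$.

Put $a_i=G_\infty(v_i)$ and $b_i=G'_\infty(v_i')$. We have shown that $G_\infty$ is an $S$-orbit of $a+M$ and that $G'_\infty$ is an $S'^*$-orbit of $b+M$. Consequently,
$$\mathcal A_S(a,a)\le1,\qquad\mathcal A_{S'}(b,b)\le1/r_1.$$

*Cancelling the frequency.* In (7), take $h(v)=g'(v'_{\ell(v)})=\bar g'+O(\sqrt\varepsilon)$. In (8), take $h(v')=g(v_{\ell'(v')})=\bar g+O(\sqrt\varepsilon)$. Using Claim 1, $\omega=O(\varepsilon)$ and $\|\bar g\|\to1$, we obtain
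$$\begin{aligned}
\varepsilon\mathcal A_S(a,b)&=-\operatorname{Re}\big(\mathrm i\omega\langle\bar g,\bar g'\rangle\big)+\operatorname{Re}\langle e,\bar g'\rangle+o(\varepsilon),\\
\varepsilon\mathcal A_{S'}(a,b)&=-\theta\operatorname{Re}\big(\mathrm i\omega\langle\bar g,\bar g'\rangle\big)+\varepsilon+o(\varepsilon).
\end{aligned}$$
Since $|\langle e,\bar g'\rangle|\le(1+o(1))\varepsilon/r_1$, it follows that
$$\mathcal A_{S'}(a,b)-\theta\mathcal A_S(a,b)\ge1-\theta/r_1.$$
Now (2) gives $\sqrt{r_1}-\theta/\sqrt{r_1}\le\sqrt r-\theta/\sqrt r$, which contradicts $r_1>r$. ∎

**Proof of Theorem 3.** The two scans have the same space $W$ and the same inner product. Fix $r>\kappa$ and a certificate. Reversal preserves the type of $S$, its relaxation time, and the quantity $v$ below, so we may assume $\hat S=S$. With $M=0$, inequality (2) gives
$$\operatorname{Re}\big[\mathcal E_{S'}(g,g')-\theta\mathcal E_S(g,g')\big]\le(\sqrt r-\theta/\sqrt r)\sqrt{D_S(g)D_{S'}(g')}\qquad(g,g'\in W). \tag{9}$$

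*Variance.* Assume $\pi(f)=0$, and let $F(i)=P_if$. The covariance at lag $t\ge1$ is $\langle K^{t-1}F,F\rangle$. Hence $\sigma_S^2(f)-\operatorname{Var}_\pi f=2v$, where $v=\langle(I-K_W)^{-1}F,F\rangle$. Define $v'$ in the same way.

Let $g=(I-K_W)^{-1}F$ and $g'=(I-K_W'^*)^{-1}F$. Then
$$D_S(g)=\mathcal E_{S'}(g,g')=v,\qquad D_{S'}(g')=\mathcal E_S(g,g')=v'.$$
So (9) yields $v\le rv'$.

*Relaxation time.* Let $\varepsilon=1/t_{\rm rel}(S)\le1$. Choose $|z|=1$ and a unit vector $g\in W$ with $\|(z-K)g\|=\varepsilon$. The number $w=\langle Sg,g\rangle$ satisfies $|z-w|\le\varepsilon$. We can arrange that $1-\operatorname{Re}z\le2\varepsilon$, as follows.

- If $S$ is random or lazy, then $\|2S-I\|\le1$, so $|w-\frac12|\le\frac12$. Hence $\frac54-\operatorname{Re}z=|z-\frac12|^2\le(\frac12+\varepsilon)^2$, which gives the bound.
- If $S$ is systematic, it is unitary, and $\|(z-S)g\|^2=2-2\operatorname{Re}(\bar zw)\le2\varepsilon$. Some $n$-th root of unity therefore lies within $\sqrt{2\varepsilon}$ of $z$. After a rotation, $1-\operatorname{Re}z=|z-1|^2/2\le\varepsilon$.

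With $\omega=\operatorname{Im}z$, equation (7) now holds with $\|e\|\le3\varepsilon$. Let
$$g'=\big((1+\mathrm i\theta\omega-K_W')^{-1}\big)^*g.$$
Then $D_S(g)\le3\varepsilon$ and $D_{S'}(g')\le\|g'\|\le t_{\rm rel}(S')$. The frequency terms cancel exactly:
$$\mathcal E_{S'}(g,g')-\theta\mathcal E_S(g,g')=1-\theta\langle e,g'\rangle .$$
Put $y=3\varepsilon\,t_{\rm rel}(S')$. By (9), $1-\theta y\le(\sqrt r-\theta/\sqrt r)\sqrt y$, so $1/y\le r$. This says that $t_{\rm rel}(S)\le3r\,t_{\rm rel}(S')$.

Letting $r\downarrow\kappa$ proves the variance and relaxation bounds. The mixing time bound follows from Lemma 1. ∎

## C Proofs for Section 5

**Proof of Theorem 4.** On mean-zero vectors,
$$(I-S_\sigma)^{-1}=\tfrac12(I+\Gamma_\sigma).$$
Indeed, for the identity order, $\frac12(I+\Gamma_\sigma)u$ equals $i\mapsto\sum_{j\ge i}u_j$ up to a constant, and applying $I-S_\sigma$ returns $u$. The eigenvalues of $\Gamma_\sigma$ on this space are therefore $\mathrm i\cot(\pi k/n)$, $1\le k<n$. In particular, $\|\Gamma_\sigma\|=\cot(\pi/n)$.

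For mean-zero $u,w$, substitute $a=(I-S_\sigma)^{-1}u$ and $b=(I-S_\tau^{\mathsf T})^{-1}w$. Then $D_{S_\sigma}(a)=\frac12\|u\|^2$ and $D_{S_\tau}(b)=\frac12\|w\|^2$. Moreover,
$$\mathcal E_{S_\tau}(a,b)-\theta\mathcal E_{S_\sigma}(a,b)=\tfrac12\big\langle\big((1-\theta)I+\Gamma_\sigma-\theta\Gamma_\tau\big)u,w\big\rangle .$$
The matrix $\Gamma_\sigma-\theta\Gamma_\tau$ is antisymmetric. So (2) holds with $\hat S=S_\sigma$ exactly when
$$\sqrt r-\theta/\sqrt r\ge\sqrt{(1-\theta)^2+\delta(\theta)^2}.$$
Solving for $\sqrt r$ gives the expression in the theorem, for $\theta\ge0$. Reversing $\sigma$ replaces $\delta(\theta)$ by $\delta(-\theta)$, which accounts for negative $\theta$. Lemma 2 now proves the formula.

The upper bounds come from $\theta=\pm1$ and $\theta=0$. For the lower bound, the triangle inequality shows that the minimized expression is at least $\sqrt{1+\delta(\theta)^2}$. Since $\|\Gamma_\sigma\|=\|\Gamma_\tau\|$, we also have $\delta(\theta)\ge\big|1-|\theta|\big|\,\|\Gamma_\tau\|$. Hence
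$$\Delta\le\delta(\theta)+\big|1-|\theta|\big|\,\|\Gamma_\tau\|\le2\delta(\theta).$$
This gives $\kappa\ge1+\Delta^2/4$. ∎

**Entries of Table 1.**

*Reverse order.* This follows from $c_S=c_{S^*}$.

*Inverted pairs.* Before centering, $\Gamma_\sigma-\Gamma_\tau$ has squared Frobenius norm $8k$. The nonzero singular values of a real antisymmetric matrix come in pairs, so $\Delta^2\le4k$.

*Moving one variable.* Before centering, the difference is $\pm2(uw^{\mathsf T}-wu^{\mathsf T})$, where $u$ indicates the moved variable and $w$ indicates the $k$ variables it passes. After centering, $\delta(1)^2=4k(n-k-1)/n$. Also $\delta(-1)\ge2\cot(\pi/n)-2\sqrt k$. Hence $1+\Delta^2=\Theta(k)$.

*Reversing a block.* Let $k\ge2$. Compressing to mean-zero vectors supported in the block gives $\delta(1)\ge2\cot(\pi/k)$. Compressing to those supported outside it gives $\delta(-1)\ge2\cot(\pi/(n-k))$. Row sums give $\delta(1)\le2k$. Hence $1+\Delta^2=\Theta(k^2)$.

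*Simple scans and random scan $R$.* We have $\mathcal E_R(a,b)=\langle a-\bar a,b-\bar b\rangle$. Therefore
$$|\mathcal E_R(a,b)|\le\sqrt{D_S(a)D_R(b)/\lambda(S)},\qquad |\mathcal E_S(a,b)|=|\langle a-\bar a,b-S^*b\rangle|\le\sqrt{2D_R(a)D_S(b)},$$
where the last step uses Jensen's inequality. These are certificates with $\theta=0$ for $\kappa(S,R)\le1/\lambda(S)$ and $\kappa(R,S)\le2$. The first bound is attained by the points $L_i=\{a_i\}$, where $a$ is an eigenvector for $\lambda(S)$.

*Stride.* Let $L_j$ be the point $e^{2\pi\mathrm ij/n}$ of the plane. Then $c_R(L)=1$ and $c_S(L)\le\frac12(2\pi s/n)^2$. ∎
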